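# Exact Structure Learning of Sparse Bayesian Networks using Clique Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of finding a Bayesian network of maximum score, given a cache of parent sets with arbitrary local scores. Consider networks with $n$ nodes and at most $m$ arcs, subject to non-local structural constraints of total length $L$, and let $S=2n+m+L$. We prove that the search can be split into $t$ parts that interact only in pairs. After guessing about $\gamma\log(1/\gamma)S$ bits, where $1/t\le\gamma\le1/4$, each part has $2^{O(\log(1/\gamma)S/t)}$ candidates, up to a polynomial factor. This gives an unconditional reduction from exact learning to $t$-clique detection. If $t$-cliques in graphs with $\nu$ vertices can be detected in time $\nu^{o(t)}$, a type of bound reported in recent preprints, then optimal networks of any bounded in-degree can be found in expected time $2^{\varepsilon n}$ times a polynomial, for every $\varepsilon>0$. Under the same assumption, the best network with $O(n)$ arcs under the Bayesian Information Criterion can be found in subexponential time from polynomially many rows, with no limit on in-degree. We also prove, unconditionally, that a score without ties and with at most $k$ parents per node has at most $(e(k+1))^n$ local optima under changes of one parent set. The base is tight up to a constant factor.

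**Keywords:** Bayesian networks, structure learning, pruning, structural constraints, subexponential algorithms

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Score-based learning asks for the DAG that maximizes a sum of local scores, each depending on one node and its parents. The problem is NP-hard already with two parents per node (Chickering, 1996). Exact methods usually build a cache of candidate parent sets and then search for the best acyclic way to choose one set per node.

De Campos and Ji (2011) showed that most parent sets can be left out of the cache without losing optimality, building on a rule of Teyssier and Koller (2005). Their bounds were later tightened (de Campos et al., 2018; Correia et al., 2020). They also introduced a language of structural constraints, treated its local fragment, and gave a branch-and-bound search whose number of steps is at most the product of the cache sizes. Their aim was to get past dynamic programming, which spends about $2^n$ time and memory (Koivisto and Sood, 2004; Silander and Myllymäki, 2006).

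In the worst case, small caches have not been known to achieve this aim. Harviainen et al. (2023), who give a quantum algorithm with base 1.817, note that the classical base has stayed at 2 even for constant in-degree. Divide and conquer takes about $4^n$ time in polynomial space (Parviainen and Koivisto, 2009). Faster methods are known when the graph of permitted arcs is restricted (Perrier et al., 2008; Ordyniak and Szeider, 2013) or when a structural parameter of the network is small (Grüttemeier and Komusiewicz, 2022).

Subexponential time was long considered out of reach because of the Exponential Time Hypothesis (see Impagliazzo et al., 2001). In late 2026, subexponential algorithms were announced for 3-SAT (Claude, 2026), directed Hamiltonicity (Ajaykrishnan et al., 2026) and the traveling salesperson problem (arXiv:2612.29550). HajiAghayi and Mittal (2026) obtain such algorithms for Steiner problems from a procedure for evaluating cliques. They report for that procedure a savings factor of $O(1/\sqrt{\log n})$ on cliques of size polynomial in $n$.

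Such a gain does not pass directly to structure learning. Suppose that $t$-cliques can be detected in time $\nu^{\gamma t}$. The obvious reduction cuts a topological ordering into $t$ blocks and uses one vertex for each possible block. Naming the nodes of a block takes about $(n/t)\log t$ bits, so the resulting exponent is of order at least $\gamma n\log t$. For $\gamma=1/\sqrt{\log t}$ this is worse than dynamic programming.

Our main result replaces the factor $\log t$ by $\log(1/\gamma)$ for sparse networks (Theorem 10). Hence any saving that tends to zero, however slowly, gives a subexponential exact learner. The reduction is unconditional. It allows arbitrary scores, any graph of permitted arcs, unbounded out-degree, and the non-local constraints that de Campos and Ji set aside. The subexponential running times of Section 6 need a fast clique algorithm. We do not prove that one exists, and we carry it as an explicit assumption.

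The reduction extends pruning from single parent sets to groups of them. In a suitable optimal network, the parent set of a node is the best one among its non-descendants. It therefore remains the best within any smaller pool that contains it. For a group of nodes, the union of their own parent sets provides such a pool, and the pool can be updated from node to node with one bit per arc. So the parent sets of the group can be recovered without being named. Applied to the whole network, this argument bounds the number of local optima (Theorem 3).

Two further ingredients are borrowed. We cover the candidate solutions by a few short lists, as in the sparsification lemma (Impagliazzo et al., 2001) and the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Our proof of this step is a version of the halving argument (Littlestone, 1988). Containers also appear in recent work on set cover and Hamiltonicity cited in arXiv:2612.29550. We remove weights from the clique problem with the methods of Nederlof et al. (2012) and Abboud et al. (2014).

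Section 2 fixes notation, and Section 3 states the learning problem with constraints. Section 4 proves the properties of optimal networks that we need. Section 5 gives the algorithm, Section 6 derives its consequences, and Section 7 concludes.

## 2. Bayesian Networks

We identify the variables $X_1,\dots,X_n$ with the nodes $1,\dots,n$. A DAG $\mathcal G$ is given by its parent sets $\Pi_1,\dots,\Pi_n$, and its score is $\sum_i s_i(\Pi_i)$. We write $\mathrm{ND}_i$ for the set of nodes other than $i$ that are not descendants of $i$. Replacing $\Pi_i$ by a set $\Pi$ keeps the graph acyclic exactly when $\Pi\subseteq \mathrm{ND}_i$.

A *cache* lists, for each node $i$, a nonempty family $C_i$ of subsets of $\{1,\dots,n\}\setminus\{i\}$, together with their scores. Its size is $F=\sum_i|C_i|$. The families need not be closed under taking subsets. Scores are integers of absolute value less than $2^b$. We sort each $C_i$ by decreasing score and break ties in a fixed way. The word *first* always refers to this order.

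The main example is the Bayesian Information Criterion (BIC). For a complete data set with $N$ rows, in which $X_i$ has $r_i\ge2$ states,

$$s_i(\Pi)=\sum_{j,h} n_{ijh}\ln\frac{n_{ijh}}{n_{ij}}-\frac{\ln N}{2}\,d_i(\Pi),\qquad d_i(\Pi)=(r_i-1)\prod_{u\in\Pi}r_u .$$

Here $n_{ijh}$ counts the rows in which $\Pi$ has its $j$th configuration and $X_i$ has its $h$th state, and $n_{ij}=\sum_h n_{ijh}$. Terms with a zero count are omitted. Section 6 converts these scores to integers without changing the optimum. It also uses the following result of de Campos and Ji (2011, proofs of Theorem 2 and Corollary 3):

> If $N>4$, every parent set with more than $\lceil\log_2N\rceil$ elements has a proper subset with strictly larger BIC score.

## 3. Structural Constraints

An *atom* is a statement about the parent set of one node, testable in polynomial time. The atoms of de Campos and Ji are $arc(X_u,X_i)$, which says that $u\in\Pi_i$, and $indegree(X_i,k,op)$, which compares $|\Pi_i|$ with $k$. A *literal* is an atom or its negation, a *term* is a nonempty conjunction of literals, and a *constraint* is a nonempty disjunction of terms.

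A constraint is *local* if all its atoms concern the same node. Local constraints are imposed by deleting sets from the cache, and we assume that this has been done. In the remaining constraints, let $a_i$ be the number of occurrences of literals that concern node $i$, and let $L=\sum_i a_i$.

Given a cache, the constraints and an integer $m$, a DAG is *feasible* if $\Pi_i\in C_i$ for all $i$, it has at most $m$ arcs, and it satisfies every constraint. The *learning problem* is to find a feasible DAG of maximum score, or to report that none exists. We put

$$S=2n+m+L$$

and assume throughout that $b\le 2^S$. The limit on arcs is vacuous when $m=\sum_i\max_{\Pi\in C_i}|\Pi|$.

The *type* of $\Pi\in C_i$ consists of $|\Pi|$ and the truth values of the $a_i$ literals that concern $i$. A feasible DAG is *stable* if, for every $i$, the set $\Pi_i$ is the first set of its type in $C_i$ that is contained in $\mathrm{ND}_i$.

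**Lemma 1** *If a feasible DAG exists, then some feasible DAG of maximum score is stable.*

**Proof** Among the feasible DAGs of maximum score, take one that minimizes the sum of the positions of its parent sets in their lists. Suppose that stability fails at $i$, and replace $\Pi_i$ by an earlier set of the same type inside $\mathrm{ND}_i$. The graph stays acyclic. The number of arcs and the value of every literal are unchanged, and the score does not decrease. The sum of positions decreases, which is a contradiction. ■

## 4. Properties of Optimal Networks

We first give a short description of a whole network. We then show that suitable parts of a stable network have short descriptions of their own, and use this to confine the parts to short lists.

### 4.1 The Tape of a Network

We write a DAG on a tape by running the topological sort of Kahn (1962) from the childless nodes. Cells $1,\dots,n$ form the *header*, and cell $u$ holds node $u$. A first-in, first-out queue initially contains the childless nodes in increasing order. While the queue is nonempty, remove its first node $i$ and append to the tape the *segment* of $i$, which consists of

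- one blank cell, whose position is denoted $p_i$;
- $|\Pi_i|$ cells holding the parents of $i$ in increasing order;
- $a_i$ blank cells, one for each literal that concerns $i$.

Whenever a parent $u$ is written and all children of $u$ have left the queue, add $u$ to the queue. By acyclicity, every node enters the queue exactly once. Let $f_i$ be the last cell that holds $i$, called its *final cell*. The tape of a feasible DAG has at most $S$ cells.

For example, take $L=0$, $\Pi_1=\{2\}$, $\Pi_2=\emptyset$, $\Pi_3=\{1,4\}$ and $\Pi_4=\{1,2\}$. With final cells underlined, the tape is

$$1\ \ 2\ \ \underline3\ \ 4\ \mid\ \square\ \ 1\ \ \underline4\ \mid\ \square\ \ \underline1\ \ 2\ \mid\ \square\ \ \underline2\ \mid\ \square ,$$

and the segments belong to the nodes $3,4,1,2$ in this order.

**Lemma 2** *The tape of any DAG has the following properties.*

1. *$f_i<p_i$, and $f_i<f_j$ if and only if $p_i<p_j$.*
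2. *If $u\in\Pi_i$, then $p_i<p_u$.*
3. *If $p_j\ge p_i$, then $\Pi_j\subseteq\mathrm{ND}_i$.*

**Proof** Nodes enter the queue in the order of their final cells, and each segment is appended after the final cell of its node has been written. This gives the first property. If $u\in\Pi_i$, then $u$ is written after cell $p_i$, so $p_i<f_u<p_u$. It follows that every descendant $v$ of $i$ has $p_v<p_i$. If $p_j\ge p_i$ and $u\in\Pi_j$, then $p_u>p_i$, so $u$ is neither $i$ nor a descendant of $i$. ■

The next theorem shows the main idea in its simplest setting. Suppose that $L=0$. Call a DAG a *local optimum* if each $\Pi_i$ is the first set of $C_i$ contained in $\mathrm{ND}_i$, regardless of type. When each node has distinct local scores, this says that no change of a single parent set gives a better DAG.

**Theorem 3** *For any cache, there are at most $\binom{n+m}{n}$ local optima with at most $m$ arcs. If every cached set has at most $k$ elements, there are at most $(e(k+1))^n$ local optima. When $k+1$ divides $n$, some such cache has at least $((k+1)/e)^n$.*

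**Proof** Delete the blank cells from the tape of a local optimum. At most $n+m$ cells remain, and $n$ of them are final. We show that the positions of the final cells determine the DAG, by replaying the construction of the tape.

The final cells in the header give the initial queue. Suppose that the tape has been rebuilt up to the moment when $i$ leaves the queue. Let $U$ be the set of nodes whose final cell has not yet been written. This set is known, and it equals $\bigcup_{p_j\ge p_i}\Pi_j$. By Lemma 2,

$$\Pi_i\subseteq U\subseteq\mathrm{ND}_i .$$

Hence $\Pi_i$ is the first set of $C_i$ contained in $U$. We write it on the tape, and the known positions of the final cells tell us which of its elements enter the queue. This proves the first bound. The second follows from $\binom{(k+1)n}{n}\le(e(k+1))^n$.

For the lower bound, split the nodes into groups of size $k+1$. Let $C_i$ contain all subsets of the other nodes in the group of $i$, with $s_i(\Pi)=\sum_{u\in\Pi}2^u$. Any choice of a complete DAG on each group is a local optimum. There are $((k+1)!)^{n/(k+1)}\ge((k+1)/e)^n$ such choices. ■

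For fixed $k$ the number of local optima is thus singly exponential, although the product of the cache sizes can be $n^{\Theta(kn)}$.

### 4.2 Self-Contained Parts of a Network

A *record* is a tuple $(i,\Pi,f,p)$ with $\Pi\in C_i$ and $1\le f<p$. Its *start* is $p$ and its *length* is $\ell=1+|\Pi|+a_i$. It *occupies* the cells $p,\dots,p+\ell-1$, which must lie in $\{n+1,\dots,S\}$. It *writes* the $h$th smallest element of $\Pi$ in cell $p+h$. The length of a set of records is the sum of their lengths. There are at most $FS^2$ records.

A set of records is *coherent* if any two distinct members $(i,\Pi,f,p)$ and $(i',\Pi',f',p')$ satisfy the following conditions:

- $i\ne i'$, and the two records occupy disjoint cells;
- if $p<p'$, then $f<f'$;
- if $i'\in\Pi$, then $p<p'$.

By Lemma 2, the records $(i,\Pi_i,f_i,p_i)$ of a feasible DAG are coherent. Conversely, a coherent set of $n$ records gives one parent set to each node. The third condition makes the resulting graph acyclic. The first gives $n+\sum_i|\Pi_i|+L\le S-n$, so the graph has at most $m$ arcs.

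Fix a coherent set $K$ of records, called *anchors*. For a set $R$ of records, let $U_R(p)$ be the union of the parent sets of those records in $R$ that start at $p$ or later. A set $R$ disjoint from $K$ is *self-contained* if

- **(a)** $K\cup R$ is coherent;
- **(b)** for each $(i,\Pi,f,p)\in R$, the header or a record of $K\cup R$ writes $i$ in cell $f$;
- **(c)** for each $(i,\Pi,f,p)\in R$, the set $\Pi$ is the first set of its type in $C_i$ that is contained in $U_R(p)$.

Condition (c) is a pruning rule for groups of parent sets. It discards a group if some member could do better using only nodes that the group itself shows to be available.

**Lemma 4** *For fixed $K$ and $0<w\le S$, there are at most $(eS/w)^{5w}$ self-contained sets of length at most $w$. They can be listed without repetition in time $(eS/w)^{5w}(FS)^{O(1)}$ and polynomial space.*

**Proof** We encode a self-contained set $R$ by five subsets of $\{1,\dots,S\}$.

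1. The values $f$ of its records.
2. The starts $p$ of its records.
3. The cells in which its records write a node.
4. The *marked* cells. A cell in which $R$ writes a node is marked if $R$ does not write that node in any later cell. A cell that belongs to a literal in a record of $R$ is marked if the literal is true for that record.
5. The union of all parent sets in $R$.

Each subset has at most $w$ elements. Since $\sum_{j\le w}\binom Sj\le(eS/w)^w$, there are at most $(eS/w)^{5w}$ codes.

To decode, pair the first two subsets in increasing order. By coherence this gives the pairs $(f,p)$. Process the pairs by increasing $p$, maintaining a set $U$ equal to $U_R(p)$. Initially $U$ is the fifth subset.

Consider the pair $(f,p)$. By (b), its node is written in cell $f$ by the header, an anchor or a record of $R$. In the last case that record starts before $f$, hence before $p$, and has already been decoded. Occupied cells are disjoint, so the node $i$ is determined.

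The size $|\Pi|$ is the length of the run of consecutive cells of the third subset that begins at $p+1$. This run cannot continue into another record, because no node is written at the start of a record. The next $a_i$ cells belong to the literals, and their marks complete the type of $\Pi$. By (c), the type and $U$ determine $\Pi$. Finally, delete from $U$ the nodes that this record writes in marked cells. The result is $U_R(p')$, where $p'$ is the next start.

Thus the code determines $R$. To list the sets, try every code and keep the result if it is self-contained, has length at most $w$, and has that code. ■

The count in Lemma 4 depends on neither the size of the cache nor the scores.

In a self-contained set $R$, *link* each record $(i,\Pi,f,p)$ to the record that writes in cell $f$, unless that cell is in the header. Links lead to smaller starts. A record of $R$ is a *top* if it has no link or is linked to an anchor. Following links from any record of $R$ leads to a unique top. The *span* of $R$ is the smallest interval that contains the starts of all its tops, and is empty if $R$ is empty.

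From now on, fix integers $q$ and $t$ with $4\le4q\le t\le S$, and put

$$\gamma=\frac qt,\qquad M=S^2\Big(\frac{e}{2\gamma}\Big)^{10S/t}. \tag{1}$$

A *piece* is a self-contained set, possibly empty, of length at most $2S/t$.

**Lemma 5** *Let $R^*$ be the set of records of a stable DAG. There are a set $K\subseteq R^*$ of fewer than $t$ anchors and a partition of $R^*\setminus K$ into pieces $P_1,\dots,P_t$ such that the spans of the pieces are pairwise disjoint and every union of the pieces is self-contained.*

**Proof** Link each record of $R^*$ to the record that writes its final cell, if there is one. This defines a rooted forest of total length less than $S$. While the remaining forest has a subtree of length greater than $S/t$, choose a minimal such subtree, put its root in $K$, and set the whole subtree aside. The subtrees set aside are disjoint, so $|K|<t$. By minimality and the stopping rule, deleting $K$ from the original forest leaves components of length at most $S/t$.

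Sort these components by the starts of their roots. Collect consecutive components into groups, closing a group as soon as its length reaches $S/t$. Each group has length at most $2S/t$, and at most $t-1$ groups are closed. Adding empty groups if necessary gives $P_1,\dots,P_t$.

Let $R$ be a union of groups. Condition (a) holds because $R^*$ is coherent. Condition (b) holds because each link leads to an anchor or stays inside a component. For a record of $R$ with node $i$, Lemma 2 gives $\Pi_i\subseteq U_R(p_i)\subseteq\mathrm{ND}_i$, so (c) follows from stability. The tops of a group are the roots of its components. The groups are consecutive in the sorted order, so their spans are disjoint. ■

### 4.3 Caches of Pieces

For a single piece, Lemma 4 gives only the bound $t^{O(S/t)}$, which still has the unwanted factor $\log t$ in the exponent. The cost per piece is lower when $q$ pieces are described together. Call a sequence of $q$ pieces *admissible* if their spans are pairwise disjoint and their union is self-contained.

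**Lemma 6** *For fixed $K$, there are at most $M^q$ admissible sequences. They can be listed without repetition in time $M^q(FS)^{O(1)}$ and polynomial space.*

**Proof** Let $(R_1,\dots,R_q)$ be admissible, with union $R$. At most one record of $K\cup R$ writes in any cell. By (b) applied to $R_j$, a record of $R_j$ therefore has the same link, and the same top, in $R$ as in $R_j$. Since the spans are disjoint, $R_j$ consists exactly of the records of $R$ whose top starts in the span of $R_j$.

So the sequence is determined by $R$ and the $q$ spans. Each span has at most $S^2$ possible values, and $R$ has length at most $2\gamma S$. By Lemma 4, the number of sequences is at most $S^{2q}(e/(2\gamma))^{10\gamma S}=M^q$. To list them, try every $R$ and every choice of spans. Keep the resulting sequence if it is admissible and has that union and those spans. ■

**Theorem 7** *For each $K$ one can construct, in time $M^{O(q)}(FS)^{O(1)}$, at most $qM^q$ lists, each containing at most $M+q$ pieces, with the following property. Whenever Lemma 5 gives the anchors $K$ and the pieces $P_1,\dots,P_t$ for a stable DAG, one of the lists contains all of $P_1,\dots,P_t$.*

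**Proof** For a sequence $\sigma$ of at most $q$ pieces, let $E(\sigma)$ be the number of admissible sequences that begin with $\sigma$. For each $\sigma$ with fewer than $q$ entries and $E(\sigma)>0$, form the list

$$\mathcal L(\sigma)=\{\text{entries of }\sigma\}\ \cup\ \{R:\ E(\sigma,R)\ge E(\sigma)/M\}.$$

There are at most $qM^q$ such sequences $\sigma$. Since $\sum_R E(\sigma,R)=E(\sigma)$, each list has at most $q+M$ members. All these quantities can be computed from the enumeration of Lemma 6.

By Lemma 5, any $q$ of the pieces $P_j$ with distinct indices form an admissible sequence. Hence $E(\sigma)\ge1$ whenever $\sigma$ consists of at most $q$ of them with distinct indices.

Start with the empty sequence, for which $E\le M^q$. As long as $\sigma$ has fewer than $q$ entries and some $P_j$ is missing from $\mathcal L(\sigma)$, append that piece. It is not already in $\sigma$, and $E(\sigma,P_j)<E(\sigma)/M$. After $q$ such steps we would have $E(\sigma)<1$, which is impossible. So the process stops earlier, at a sequence whose list contains every $P_j$. ■

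## 5. Constrained Clique Algorithm

We now assemble networks from the pieces in one list. Coherence is a condition on pairs of records, so it can be tested on pairs of pieces. The constraints can be brought into the same form.

Divide the constraints into $t$ groups, closing a group as soon as it contains at least $S/t$ literals. Since $L<S$, no more than $t$ groups are needed, and some may be empty. A *witness* for a group selects one term from each of its constraints. All constraints of a group except the last contain fewer than $S/t$ literals in total. A group therefore has at most $S\,2^{S/t}\le M$ witnesses. A record $(i,\Pi,f,p)$ *contradicts* a witness if a selected term contains a literal about $i$ that is false for $\Pi$.

Give each record $(i,\Pi,f,p)$ the positive weight $n2^{b+1}+s_i(\Pi)$. The weight of a set of records is the sum of their weights. Any set of $n$ records then weighs more than any set of fewer records.

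The algorithm is as follows.

1. For every coherent set $K$ of fewer than $t$ records, construct the lists of Theorem 7.
2. For every $K$ and each of its lists $\mathcal L$, construct a graph with $t$ parts.
   - The vertices of part $j$ are the pairs $(R,\omega)$, where $R\in\mathcal L$ and $\omega$ is a witness for group $j$ that no record of $K\cup R$ contradicts. The weight of the vertex is the weight of $R$.
   - Vertices $(R,\omega)$ and $(R',\omega')$ in different parts are adjacent if $R\cap R'=\emptyset$, the set $R\cup R'$ is coherent, and no record of $R\cup R'$ contradicts $\omega$ or $\omega'$.
3. In each graph that has a $t$-clique, find one of maximum weight. The union of its pieces with $K$ is a *candidate*.
4. If a heaviest candidate has $n$ records, return the DAG that it defines. Otherwise, or if there is no candidate, report that no feasible DAG exists.

Each part has at most $(M+q)M\le2M^2$ vertices.

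**Lemma 8** *The algorithm solves the learning problem.*

**Proof** Every candidate is coherent, by (a) and the definition of adjacency. It therefore has at most $n$ records. Its weight is the weight of $K$ plus the weight of the clique.

A candidate with $n$ records defines a DAG with cached parent sets and at most $m$ arcs. Every constraint has a term selected by one of the witnesses. Each literal of that term concerns a node whose record is in the candidate, and that record does not contradict the witness. So the term is true and the DAG is feasible. The weight of the candidate is $n^22^{b+1}$ plus the score of the DAG.

Conversely, suppose that a feasible DAG exists. Take a stable one of maximum score (Lemma 1), its anchors and pieces (Lemma 5), and a list containing all these pieces (Theorem 7). For each group $j$, let $\omega_j$ select terms that are true in this DAG. The vertices $(P_j,\omega_j)$ form a clique. Hence a heaviest candidate weighs at least as much as the records of this DAG. It must then have $n$ records and maximum score. ■

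It remains to carry out step 3 with a procedure that only detects unweighted cliques. The next lemma combines the scaling method of Nederlof et al. (2012) with the squaring method of Abboud et al. (2014). We include the proof to make the dependence on $t$ explicit.

**Lemma 9** *Consider a graph with $t$ parts of at most $Q\ge2$ vertices each and integer vertex weights in $[0,2^\beta)$, where $\beta\ge1$. A randomized algorithm that never errs finds a $t$-clique of maximum weight, if one exists, using $t$-clique detection on subgraphs. The expected number of calls and other steps is at most*

$$(\beta Q)^{O(1)}\,2^{O\left(t^2\sqrt{t\log Q+\log\beta}\right)}.$$

**Proof** One call decides whether a clique exists. Suppose that one does, and let $W_h$ be the maximum clique weight after each vertex weight $w$ is replaced by $\lfloor w/2^h\rfloor$. Then $W_\beta=0$ and $2W_{h+1}\le W_h\le2W_{h+1}+t$. It therefore suffices to solve $(t+1)\beta$ problems of the following form: find a clique of weight exactly $\tau$, where $0\le\tau\le t2^{\beta+1}$, or report that there is none.

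Choose a uniformly random prime $\pi<2^\lambda$. There are at most $Q^t$ cliques. For each clique whose weight is not $\tau$, the difference has at most $\beta+1+\log_2t$ prime factors. There are $\Omega(2^\lambda/\lambda)$ primes below $2^\lambda$. So for a suitable $\lambda=\Theta(t\log Q+\log\beta)$, with probability at least $1/2$ every clique whose weight is congruent to $\tau$ modulo $\pi$ has weight $\tau$.

Replace the vertex weights by their residues modulo $\pi$. The congruence holds exactly when the residues of the clique sum to one of $t$ explicit integers. Let $d=\lceil\sqrt\lambda\rceil$ and $B=2^d$, and write the residue of each vertex $v$ as a vector $x_v$ of $d$ digits in base $B$. For each of the $t$ integers, at most $t^d$ vectors $y\in\{0,\dots,tB-1\}^d$ have $\sum_{h=0}^{d-1}y_hB^h$ equal to it. This is because each coordinate is determined modulo $B$ by the preceding ones.

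For each such $y$, put $z_v=tx_v-y$. A clique $v_1,\dots,v_t$ satisfies $\sum_jx_{v_j}=y$ if and only if

$$\sum_{j,j'}\langle z_{v_j},z_{v_{j'}}\rangle=\Big\|\sum_jz_{v_j}\Big\|^2=0 .$$

Each inner product is an integer of absolute value at most $dt^2B^2$. Enumerate the symmetric $t\times t$ matrices $A$ with entries in this range and with total sum zero. For each of them, keep the vertices $v$ of part $j$ with $\langle z_v,z_v\rangle=A_{jj}$, and keep the edges $vv'$ between parts $j$ and $j'$ with $\langle z_v,z_{v'}\rangle=A_{jj'}$. This produces $2^{O(t^2\sqrt\lambda)}$ subgraphs in all. Their cliques are exactly the cliques whose weight is congruent to $\tau$.

If no subgraph has a clique, then no clique has weight $\tau$. Otherwise find a clique by fixing one vertex in each part in turn, using at most $tQ$ calls. Return it if its weight is $\tau$, and repeat with a new prime if it is not. The expected number of rounds is at most two. ■

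**Theorem 10** *Let $4\le4q\le t\le S$, and let $\gamma$ and $M$ be as in Equation (1). The learning problem is solved by a randomized algorithm that never errs and uses $t$-clique detection on graphs with at most $2tM^2$ vertices. The expected number of calls and other steps is at most*

$$b^{O(1)}\,(FS)^{O(t)}\;2^{O\left(\gamma\log(1/\gamma)\,S\;+\;t^2\sqrt{S\log S}\right)}, \tag{2}$$

*where the implied constants do not depend on $q$ or $t$. If each call on a graph with $\nu$ vertices takes time $\nu^{O(q)}$, then the total expected time also has the form (2).*

**Proof** Correctness follows from Lemmas 8 and 9. There are at most $(FS^2+1)^t$ choices of $K$. Each gives at most $qM^q$ graphs, which are built in time $M^{O(q)}(bFS)^{O(1)}$. By Equation (1),

$$M^q=S^{2q}\,2^{O(\gamma\log(1/\gamma)S)} .$$

Apply Lemma 9 with $Q=\lfloor2M^2\rfloor$ and $\beta=b+O(\log S)$. Since $1/\gamma\le t\le S$ and $b\le2^S$, we have $t\log Q+\log\beta=O(S\log S)$. Multiplying these bounds gives (2). For the last statement, each call costs $(2tM^2)^{O(q)}=M^{O(q)}$. ■

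## 6. Consequences

Everything so far is unconditional. We now consider two assumptions on detecting a $t$-clique in a graph with $\nu$ vertices.

- **Assumption A.** For every $\eta>0$ there are an integer $t\ge1/\eta$ and an algorithm that runs in time $O(\nu^{\eta t})$.
- **Assumption B.** A single algorithm runs in time $2^{t^{O(1)}}\nu^{O(t/\sqrt{\log t})}$ for all $t\ge2$.

Assumption B implies Assumption A. It is modeled on the savings factor reported by HajiAghayi and Mittal (2026, after Theorem 1.4). If the clique algorithm never errs, neither do the learners below. If it has bounded error, repeating each call and taking the majority gives learners with bounded error, within bounds of the same form.

**Theorem 11**

1. *Under Assumption A, for every $\varepsilon>0$ there is a constant $c$ such that the learning problem can be solved exactly in expected time $O(2^{\varepsilon S}(bF)^c)$. If the clique algorithms use $(\log\nu)^{O(1)}$ work space, given read-only access to the adjacency matrix, then polynomial space suffices as well.*
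2. *Under Assumption B, instances with $\log(bF)\le\sqrt S$ can be solved exactly in expected time $2^{O(S\log\log S/\sqrt{\log S})}$.*

**Proof** For the first part, take $\eta\le1/8$, the corresponding $t$, and $q=\lceil\eta t\rceil$. Then $\eta\le\gamma\le2\eta\le1/4$, and each call takes time $O(\nu^q)$. Choose $\eta$ so small that the first term in the exponent of (2) is at most $\varepsilon S/2$. Since $t$ is now a constant, the second term is $o(S)$. Instances with $S<t$ are solved by trying all of the at most $F^t$ choices of parent sets.

For the space bound, we store no list and no graph. Lemmas 4 and 6 enumerate pieces and admissible sequences in polynomial space. They let us recompute any value $E(\sigma)$, any vertex with a given index, and any entry of an adjacency matrix in polynomial space and time $M^{O(q)}(bFS)^{O(1)}$. A subgraph in Lemma 9 is specified by a scale, a prime, a vector, a matrix and at most $t$ fixed vertices. Recomputing each entry when it is read preserves the form of (2).

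For the second part, take $t=\lfloor S^a\rfloor$ and $q=\lceil t/\sqrt{\log t}\,\rceil$. Choose the constant $0<a\le1/5$ so that the factor $2^{t^{O(1)}}$ in Assumption B is at most $2^{\sqrt S}$. For large $S$ we have $4q\le t$ and $\gamma=\Theta(1/\sqrt{\log S})$, so

$$\gamma\log(1/\gamma)S=O\big(S\log\log S/\sqrt{\log S}\big).$$

All other factors contribute $O(S^{0.9}\sqrt{\log S})$ to the exponent. ■

**Corollary 12** *Suppose that Assumption A holds. For every fixed $k$ and $\varepsilon>0$, an optimal network with at most $k$ parents per node can be found in expected time $2^{\varepsilon n}(nb)^{O(1)}$. This holds for arbitrary $b$-bit scores with $b\le2^n$, any local constraints, and non-local constraints of total length $O(n)$.*

**Proof** Take $m=kn$. Then $S=O(n)$ and $F=O(n^{k+1})$. Apply Theorem 11 with a suitably smaller $\varepsilon$. ■

De Campos and Ji (2011, Section 3.2) reduce the learning of a dynamic Bayesian network to two instances with at most $2n$ nodes and local constraints. Corollary 12 therefore covers dynamic networks of bounded in-degree as well.

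For BIC, their bound on parent sets removes the need for a limit on in-degree.

**Corollary 13** *Suppose that Assumption A holds, and fix $\varepsilon>0$. Consider complete data with $N$ rows, where $4<N\le2^n$ and $r_i\le N$ for all $i$. For any $m$, a network of exactly maximum BIC score among all DAGs with at most $m$ arcs can be found in expected time $2^{\varepsilon(n+m)}n^{O(\log N)}$.*

**Proof** Cache the sets of at most $\lceil\log_2N\rceil$ parents that have no strictly better subset. By the result quoted in Section 2, any other set can be replaced by a better cached subset. This keeps the graph acyclic and does not increase the number of arcs. The cache has size $n^{O(\log N)}$.

A cached set scores at least as well as the empty set, so

$$d_i(\Pi)\,\frac{\ln N}{2}\le N\ln r_i+(r_i-1)\frac{\ln N}2 .$$

Hence $d_i(\Pi)\le3N$, and sets that violate this can be discarded at once. For the others, $\exp(2s_i(\Pi))$ is a ratio of positive integers of size at most $N^{5N}$. Their scores can be compared exactly, so the cache is built in time $n^{O(\log N)}$.

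For a network built from the cache, the exponential of twice the score is a ratio of positive integers of size at most $N^{5nN}$. Two different network scores therefore differ by at least $\frac12\ln(1+N^{-10nN})\ge N^{-10nN}/4$. Scale the local scores by $16nN^{10nN}$ and approximate each by an integer with error at most one. Every strict inequality between network scores is preserved, and $b=O(nN\log N)$. For large $n$ this is at most $2^S$, and Theorem 11 applies. ■

Taking $m=\sum_i\max_{\Pi\in C_i}|\Pi|$ in Corollary 13 gives the BIC optimum over all DAGs. This value is known before the search begins. The ratio $m/n$ is one of the quantities reported by de Campos and Ji (2011, Table 2), and for BIC it lies between 1.0 and 6.3 on their data sets.

Any proof of the conclusion of Corollary 12 must contain a subexponential algorithm for 3-SAT. To see this, take a graph of maximum degree three with no isolated vertex. Offer each node the empty parent set with score 0 and its whole neighborhood with score 1. A choice is acyclic exactly when the nodes with score 1 form an independent set, so the optimal score is the independence number. A subexponential algorithm for this problem gives one for 3-SAT (Johnson and Szegedy, 1999; Impagliazzo et al., 2001).

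## 7. Conclusions

We have shown that pruning can be applied to groups of parent sets. For a sparse network, this splits the search into short lists of pieces that need only be compared in pairs. The lengths of the lists depend on neither the scores nor the size of the cache. As a result, any clique algorithm with exponent $o(t)$ gives subexponential exact learning for every bounded in-degree and arbitrary scores, including under non-local constraints of linear total length. The same description of networks shows that the largest possible number of local optima with $k$ parents per node is $\Theta(k)^n$.

The running times of Section 6 are conditional and asymptotic. The constants are large, and the classical clique algorithm of Nešetřil and Poljak (1985) does not make our bound better than that of dynamic programming. Two questions remain. The first is whether a subexponential algorithm for 3-SAT, used as a black box, is already sufficient. The second concerns denser networks. Under Assumption B, and with a cache of quasi-polynomial size and $L=O(n)$, the time stays $2^{o(n)}$ up to an average in-degree of $o(\sqrt{\log n}/\log\log n)$. BIC with polynomially many rows permits in-degrees of order $\log n$, and that case is not covered.

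## References

A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *European Symposium on Algorithms*, 2014.

Ajaykrishnan E S, D. Lokshtanov, S. Saurabh, and J. Xue. After ETH: Directed Hamiltonicity in subexponential time. arXiv:2612.06420, 2026.

arXiv:2612.29550. A randomized subexponential algorithm for TSP with arbitrary real weights. Preprint, 2026.

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer, 1996.

Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Hexagon preprint 2610.00577v1, 2026.

A. H. C. Correia, J. Cussens, and C. P. de Campos. On pruning for score-based Bayesian network structure learning. In *International Conference on Artificial Intelligence and Statistics*, pages 2709–2718, 2020.

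C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

C. P. de Campos, M. Scanagatta, G. Corani, and M. Zaffalon. Entropy-based pruning for learning Bayesian networks using BIC. *Artificial Intelligence*, 260:42–50, 2018.

N. Grüttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74:1225–1267, 2022.

M. HajiAghayi and D. Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.

J. Harviainen, K. Rychkova, and M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673, 2023.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

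D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *ACM-SIAM Symposium on Discrete Algorithms*, 1999.

A. B. Kahn. Topological sorting of large networks. *Communications of the ACM*, 5:558–562, 1962.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

J. Nederlof, E. J. van Leeuwen, and R. van der Zwaan. Reducing a target interval to a few exact queries. In *Mathematical Foundations of Computer Science*, 2012.

J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26:415–419, 1985.

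S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, 46:263–302, 2013.

P. Parviainen and M. Koivisto. Exact structure discovery in Bayesian networks with less space. In *Conference on Uncertainty in Artificial Intelligence*, pages 436–443, 2009.

E. Perrier, S. Imoto, and S. Miyano. Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research*, 9:2251–2286, 2008.

D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Conference on Uncertainty in Artificial Intelligence*, pages 445–452, 2006.

M. Teyssier and D. Koller. Ordering-based search: A simple and effective algorithm for learning Bayesian networks. In *Conference on Uncertainty in Artificial Intelligence*, pages 584–590, 2005.
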